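\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\res}{\mathop{\hbox{\vrule height 7pt width .5pt depth 0pt \vrule height .5pt width 6pt depth 0pt}}\nolimits}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\pical}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Maximal and deterministic flow decompositions]{Maximal and deterministic flow decompositions and minimal flow problems}
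\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Smirnov's theorem, a vector measure $v$ with divergence $\mu-\nu$ splits, with no loss of mass, into a cycle and the flow of a measure on paths from $\mu$ to $\nu$. We prove that a generic splitting has two further properties. The flow of the paths is exactly the restriction of $v$ to a canonical set, identified by a linear differential inequality; this characterizes the fields for which no cycle need be left over. Moreover, if $\mu\ll|v|$ a single path leaves each point, and if also $\nu\ll|v|$ the resulting transport map is invertible. Such a map exists for all $BV$ fields with integrable divergence, but may fail to exist for fields which are H\"older continuous of every order less than one. We apply this to minimal flow problems, including congestion costs with measurable coefficients.
\end{abstract}

\maketitle

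\section*{Introduction}

A steady transport between two probability measures $\mu$ and $\nu$ on a compact set $\Omega\subset\R^d$ can be recorded in two ways. One may count what passes through each point, and obtain a vector measure $v$ with $\nabla\cdot v=\mu-\nu$. Or one may list the itineraries, and obtain a \emph{traffic plan}, that is a probability $Q$ on paths whose endpoints are distributed as $\mu$ and $\nu$. Beckmann's problem \cite{beck}, congested transport \cite{BraCarSan} and branched transport \cite{xia} all minimize a functional $F(|v|)$ and so use the first language. Questions about the behavior of a single traveler need the second.

A plan $Q$ has a flow $v_Q$ and an intensity $i_Q\geq|v_Q|$. The way back from flows to plans is Theorem C of Smirnov \cite{smirnov}. In the form given by Santambrogio \cite[Proposition 1.3]{San}, it says that for every $v$ with $\nabla\cdot v=\mu-\nu$ the set
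\begin{equation}\label{defD}
\D=\big\{Q\text{ traffic plan from $\mu$ to $\nu$}\;:\;\|v-v_Q\|+i_Q(\Omega)=\|v\|\big\}
\end{equation}
is not empty. It follows that the minimizers of a strictly increasing $F$ have the form $v_Q$ \cite[Theorem 2.1]{San}. Smirnov's theorem has been extended to metric spaces by Paolini and Stepanov \cite{PS1,PS2} and to locally normal currents by Ambrosio, Renzi and Vitillaro \cite{ARV}. We refer to \cite{RW} for a recent proof, to \cite{ST,ARS} for the links with the continuity equation, and to \cite{BraPet} for its use in traffic models. In the present paper we keep the Euclidean setting and strengthen the conclusion.

To see what can be hoped for, recall that the proof in \cite{San} approximates the data by smooth ones, with densities bounded from below, and applies a construction of Dacorogna and Moser \cite{DacMos}. For such data the construction has two remarkable features. Nothing is left over: $v_Q=v$ and $i_Q=|v|$, even when $v$ has cycles. And nothing is split: each point $x$ follows a single path $Y(x)$, and $x\mapsto Y(x)(1)$ is a bijection. Both features are lost in the weak limit. Concerning the first, it is observed informally in \cite{San} that the obstruction lies in the cycles which meet no mass. The second has been recovered for particular fields. Brasco, Carlier and Santambrogio \cite{BraCarSan} use DiPerna--Lions flows, which requires Sobolev regularity of $v$ and regular densities bounded from below. In Monge's problem one exploits the geometry of optimal rays, see \cite{EvaGan,Amb,BiaCav,ChaDeP}. For finite networks, the compatibility of flows with transport maps is studied in \cite{XiaSun}.

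Our main result, Theorem \ref{main}, deals with both features for an arbitrary vector measure. There is a Borel set $A$, carrying $\mu$ and $\nu$, such that no plan of $\D$ has intensity outside $A$, while a generic one in the sense of Baire satisfies
$$v_Q=v\res A,\qquad i_Q=|v|\res A .$$
The remaining cycle is therefore canonical, as small as possible, and singular with respect to $i_Q$, $\mu$ and $\nu$. It vanishes if and only if the inequality
$$\nabla\cdot(\theta v)+\theta|v|\leq\mu$$
has a solution with $0<\theta\leq1$. This answers, for representations without cancellation, the question raised in \cite{San} of which fields are induced by a plan from $\mu$ to $\nu$. Furthermore, \emph{if $\mu\ll|v|$ the generic plan is induced by a map, and if also $\nu\ll|v|$ this map is invertible}. No regularity, optimality or absence of cycles is assumed, and the integral curves of $v$ may branch and merge freely. To our knowledge neither statement was known.

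In particular, both features of the Dacorogna--Moser construction hold, with a Borel map, under the sole assumption $|\mu-\nu|\ll|v|\ll\mu+\nu$ (Corollary \ref{DM}). The reference measure $|v|$ cannot be traded for the Lebesgue measure: in Proposition \ref{example}, $\mu$ and $\nu$ have bounded densities and $v$ is H\"older continuous of every order less than one, yet every plan of $\D$ splits almost every particle. Section 2 draws the consequences for minimal flow problems.

The proofs borrow several classical ideas. Cycles are inserted into paths as in Hierholzer's construction of Eulerian circuits \cite{Hie}, and a small mass is made to carry a whole cycle by running fast, a mechanism already visible in \cite[Remark 3]{San}. The removal of randomness is in the spirit of Dvoretzky, Wald and Wolfowitz \cite{DWW}, and the use of Baire's theorem to find invertible maps among couplings comes from ergodic theory \cite{BurRot}. The role of sources without atoms along the trajectories is familiar from Sudakov's approach to Monge's problem \cite{Amb,BiaCav}. Here there is no partition into rays. It is replaced by Lemma \ref{belt}, in which a small fraction of the traffic serves as a conveyor belt and lets neighboring particles exchange their routes.

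\section{Decomposition of a flow by measures on curves}

\subsection{Notation and preliminary facts}

All measures are finite and Borel. We write $\M_+(\Omega)$ and $\M^d(\Omega)$ for positive and vector measures, $\|v\|=|v|(\Omega)$, and $B^c=\Omega\setminus B$. Divergences are taken in the sense of distributions on the whole of $\R^d$, which includes the no-flux condition. We fix $\mu,\nu\in\pical(\Omega)$ and $v\in\M^d(\Omega)$ with $\nabla\cdot v=\mu-\nu$, and write $v=\xi|v|$ with $|\xi|=1$.

Let $\Gamma=C^0([0,1];\Omega)$, with the distance $\dd(\omega,\tilde\omega)=\min\{1,\|\omega-\tilde\omega\|_\infty\}$. The corresponding Kantorovich distance $W$ metrizes narrow convergence in $\pical(\Gamma)$. We denote the length of $\omega$ by $L(\omega)$ and set $e_t(\omega)=\omega(t)$. Let $C\subset\Gamma$ be the set of Lipschitz curves with constant speed, constant curves included. Pieces and concatenations of curves are always reparametrized so as to belong to $C$.

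A \emph{plan from $\alpha$ to $\beta$} is a positive measure $R$ on $C$ with $\int L\,dR<\infty$, $(e_0)_\#R=\alpha$ and $(e_1)_\#R=\beta$. It is \emph{admissible} if it goes from $\mu$ to $\nu$. Following \cite{CarJimSan,BraCarSan}, its intensity and its flow are defined by
$$\int\varphi\,di_R=\int_C\int_0^1\varphi(\omega)|\omega'|\,dt\,dR,\qquad \int X\cdot dv_R=\int_C\int_0^1X(\omega)\cdot\omega'\,dt\,dR$$
for bounded Borel $\varphi$ and $X$. They do not depend on parametrizations, and they satisfy $|v_R|\leq i_R$ and $\nabla\cdot v_R=\alpha-\beta$.

We call $I_\alpha$ the plan from $\alpha$ to $\alpha$ made of constant curves. If $R$ goes from $\alpha$ to $\beta$ and $R'$ from $\beta$ to $\gamma$, we disintegrate both over the common point and concatenate their curves, chosen independently given that point. The result is a plan $R*R'$ from $\alpha$ to $\gamma$, with intensity $i_R+i_{R'}$ and flow $v_R+v_{R'}$. For the concatenation $\eta*\omega$ of two curves we have
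\begin{equation}\label{concat}
\dd(\eta*\omega,\omega)\leq L(\eta),
\end{equation}
because $(\eta*\omega)(t)$ and $\omega(t)$ are joined by an arc of length $(1-t)L(\eta)$.

A plan $R$ is \emph{subordinate} to $v$ if $v_R=\theta_Rv$ and $i_R=\theta_R|v|$ for some Borel function $\theta_R:\Omega\to[0,1]$. This is equivalent to
\begin{equation}\label{sub}
\|v-v_R\|+i_R(\Omega)\leq\|v\|,
\end{equation}
where equality then holds. Indeed, \eqref{sub} forces equality in $|v|\leq|v-v_R|+|v_R|\leq|v-v_R|+i_R$, so that $i_R=|v_R|$ and the density of $v_R$ with respect to $|v|$ lies on the segment $[0,\xi]$. The converse is clear. Thus the set $\D$ of \eqref{defD} consists of the admissible plans subordinate to $v$. For a subordinate plan, $\int\xi\cdot dv_R=i_R(\Omega)$ gives
\begin{equation}\label{ode}
\omega'(t)=L(\omega)\,\xi(\omega(t))\quad\text{for a.e. $t$ and $R$-a.e. $\omega$.}
\end{equation}

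We use three known results.
\begin{itemize}
\item[(K1)] \cite[Proposition 1.1]{San} If $Q_n$ and $Q$ are plans of mass one with $Q_n\deb Q$, $v_{Q_n}\deb z$ and $i_{Q_n}\deb i$, then $i_Q\leq i$ and $\|z-v_Q\|\leq i(\Omega)-i_Q(\Omega)$.
\item[(K2)] \cite{smirnov}, \cite[Proposition 1.3]{San} If $w\in\M^d(\Omega)$ and $\nabla\cdot w=\alpha-\beta$ with $\alpha,\beta\in\pical(\Omega)$, there is a plan from $\alpha$ to $\beta$ subordinate to $w$.
\item[(K3)] The stationary case of Ambrosio's superposition principle \cite[Theorem 3.4]{AmbCri}: if $\rho\in\M_+(\Omega)$ and $b$ is a Borel field with $\int|b|\,d\rho<\infty$ and $\nabla\cdot(b\rho)=0$, there is a positive measure $\Pi$ on $\Gamma$, concentrated on absolutely continuous solutions of $\omega'=b(\omega)$, with $(e_t)_\#\Pi=\rho$ for all $t\in[0,1]$.
\end{itemize}

Given $w\in\M^d(\Omega)$ and $\sigma\in\M_+(\Omega)$, let $\T(w,\sigma)$ be the set of admissible plans with $v_Q=w$ and $i_Q=\sigma$.

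\begin{lm}\label{polish}
The sets $\D$ and $\T(w,\sigma)$ are Polish spaces for narrow convergence.
\end{lm}

\begin{proof}
The length $L:\Gamma\to[0,\infty]$ is lower semicontinuous, and hence so is $Q\mapsto\int L\,dQ$. The set $\Gamma_0$ of curves with $|\omega(t)-\omega(s)|\leq L(\omega)(t-s)$ for all rationals $s<t$ is therefore a $G_\delta$ in $\Gamma$, and $\pical(\Gamma_0)$ is Polish. Note that $C=\Gamma_0\cap\{L<\infty\}$.

We claim that the set $\mathcal F(w,\sigma)$ of admissible plans with $i_Q\leq\sigma$ and $\|w-v_Q\|+i_Q(\Omega)\leq\sigma(\Omega)$ is closed in $\pical(\Gamma_0)$. Let $Q_n\in\mathcal F(w,\sigma)$ converge to $Q$. Then $\int L\,dQ\leq\sigma(\Omega)$, so $Q$ is an admissible plan. Along a subsequence, $v_{Q_n}\deb z$ and $i_{Q_n}\deb i\leq\sigma$. By (K1) we have $i_Q\leq\sigma$ and
$$\|w-v_Q\|+i_Q(\Omega)\leq\|w-z\|+i(\Omega)\leq\sigma(\Omega),$$
which proves the claim. Now $\D=\mathcal F(v,|v|)$, and $\T(w,\sigma)$ is the $G_\delta$ subset of $\mathcal F(w,\sigma)$ where $\int L\,dQ\geq\sigma(\Omega)$.
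\end{proof}

\subsection{Where cycles are absorbed}

We begin with a version of the Dacorogna--Moser construction for a cycle, in which the mass $\rho$ that carries it can be taken as small as we like.

\begin{lm}\label{cycle}
Let $w\in\M^d(\Omega)$ satisfy $\nabla\cdot w=0$, let $\rho\in\M_+(\Omega)$ have the same negligible sets as $|w|$, and let $B\subset\Omega$ be a Borel set. There is a plan $R$ subordinate to $w$ and starting from $\rho\res B$ with the following property: if $i_R(B^c)=0$, then $R$ ends at $\rho\res B$, $v_R=w\res B$ and $i_R=|w|\res B$.
\end{lm}

\begin{proof}
Write $w=b\rho$, so that $b\neq0$ $\rho$-a.e. Take $\Pi$ from (K3) and restrict it to the curves starting in $B$. The time marginals $\rho_t$ of this restriction are narrowly continuous, have mass $\rho(B)$, and satisfy $\rho_t\leq\rho$ and $\rho_0=\rho\res B$. After reparametrization we obtain a plan $R$ from $\rho_0$ to $\rho_1$ with
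$$v_R=b\bar\rho,\qquad i_R=|b|\bar\rho,\qquad\text{where }\bar\rho=\int_0^1\rho_t\,dt\leq\rho .$$
It is subordinate to $w$. If $i_R(B^c)=0$, then $\bar\rho(B^c)=0$, so $\rho_t\leq\rho\res B$ for a.e. $t$. The masses being equal, $\rho_t=\rho\res B$ for a.e. $t$, and then for all $t$ by continuity.
\end{proof}

\begin{prop}\label{maximal}
There is a Borel set $A\subset\Omega$ with the following properties.
\begin{enumerate}
\item $\mu(A)=\nu(A)=1$, $\nabla\cdot(v\res A^c)=0$, and $i_Q\leq|v|\res A$ for every $Q\in\D$.
\item The plans with $v_Q=v\res A$ and $i_Q=|v|\res A$ form a dense $G_\delta$ subset of $\D$.
\item Up to $|v|$-negligible sets, $A$ is the largest of the sets $\{\theta>0\}$, where $\theta:\Omega\to[0,1]$ is a Borel solution, in the sense of distributions, of
\begin{equation}\label{ineq}
\nabla\cdot(\theta v)+\theta|v|\leq\mu .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
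\emph{Step 1: definition of $A$.} The set $\D$ is nonempty by (K2), and it is stable under countable convex combinations. Combining the terms of a maximizing sequence, we find $Q_*\in\D$ which maximizes $|v|(\{\theta_Q>0\})$. Set $A=\{\theta_{Q_*}>0\}$. Every $Q\in\D$ satisfies $i_Q(A^c)=0$, since otherwise $(Q+Q_*)/2$ would do better than $Q_*$.

Cut each curve of $Q_*$ at a time chosen uniformly in $[0,1]$. The first pieces form a plan $Q^-$ from $\mu$ to $m:=\int_0^1(e_t)_\#Q_*\,dt$, and the second pieces form a plan $Q^+$ from $m$ to $\nu$. Their flows add up to $v_{Q_*}$ and their intensities to $i_{Q_*}$, so both satisfy \eqref{sub}. Moreover
\begin{equation}\label{acm}
|v|\res A\ll i_{Q_*}\ll m .
\end{equation}
Call $\beta\in\pical(\Omega)$ \emph{reachable} if some plan from $\mu$ to $\beta$ is subordinate to $v$. The reachable measures form a convex set which contains $\mu$, $\nu$ and $m$.

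\emph{Step 2: if $\beta$ is reachable and $R$ is a plan subordinate to $v$ starting from $\alpha\leq\beta$, then $i_R(A^c)=0$.} Let $R_0$ be a subordinate plan from $\mu$ to $\beta$. The plan
$$R_1=\tfrac12\big(R_0*(R+I_{\beta-\alpha})\big)+\tfrac12I_\mu$$
is subordinate to $v$ and goes from $\mu$ to some probability $\beta_1$. The field $(1-\theta_{R_1})v=v-v_{R_1}$ has divergence $\beta_1-\nu$, so (K2) gives a plan $R_2$ from $\beta_1$ to $\nu$ subordinate to it. Then $R_1*R_2$ belongs to $\D$ and has intensity at least $i_R/2$. We conclude by Step 1.

\emph{Step 3: $v\res A^c$ has zero divergence and is singular with respect to every reachable $\beta$.} Let $h$ be the density of the absolutely continuous part of $(\beta+m)/2$ with respect to $|v|$. By \eqref{acm} we may assume that $B:=\{h>0\}$ contains $A$. Apply Lemma \ref{cycle} to
$$w=v-v_{Q_*}=(1-\theta_{Q_*})v,\qquad\rho=(h+\one_{B^c})|w| .$$
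The resulting plan $R$ is subordinate to $v$ and starts from $h|w|\leq(\beta+m)/2$. Step 2 gives $i_R(A^c)=0$, hence $i_R(B^c)=0$. The lemma then yields $i_R=|w|\res B$ and $\nabla\cdot(w\res B)=0$. Since $w=v$ on $A^c$, we obtain $|v|(B\setminus A)=i_R(B\setminus A)=0$, which implies $\beta\perp|v|\res A^c$. Also, $v\res A^c=w-w\res B$ has zero divergence.

Applying this to $\beta=(\mu+\nu)/2$ and adding a $|v|$-negligible set to $A$, we get $\mu(A)=\nu(A)=1$. This proves (1).

\emph{Step 4: proof of (2).} By (1), the set in question is $\{Q\in\D:\int L\,dQ\geq|v|(A)\}$, which is a $G_\delta$ by semicontinuity. To see that it is dense, take $Q\in\D$ and $\ve\in(0,1)$. The field
$$z=v\res A-(1-\ve)v_Q-\ve v_{Q_*}$$
has zero divergence by Step 3, and $z=\vartheta v$ with $0\leq\vartheta\leq\one_A$. By \eqref{acm}, $\rho=|z|\wedge\ve m$ has the same negligible sets as $|z|$. Lemma \ref{cycle} with $B=\Omega$ gives a plan $R$ from $\rho$ to $\rho$ with $v_R=z$ and $i_R=|z|$. The plan
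$$Q'=(1-\ve)Q+(\ve Q^-)*(R+I_{\ve m-\rho})*(\ve Q^+)$$
is admissible, has flow $v\res A$ and intensity $|v|\res A$, and satisfies $W(Q,Q')\leq\ve$.

\emph{Step 5: proof of (3).} If $\theta$ solves \eqref{ineq}, the distribution $\beta=\mu-\nabla\cdot(\theta v)$ satisfies $\beta\geq\theta|v|$, is supported in $\Omega$ and has total mass one. So it is a probability, and it is reachable by (K2) applied to $\theta v$. Step 3 shows that $\theta=0$ $|v|$-a.e. on $A^c$.

Conversely, define $\theta$ by
$$\int\varphi\,\theta\,d|v|=\int_C\int_0^1e^{-tL(\omega)}\varphi(\omega(t))L(\omega)\,dt\,dQ_* .$$
The right-hand side defines a measure which is at most $i_{Q_*}$ and has the same negligible sets. We can thus take $0\leq\theta\leq1$ and $\{\theta>0\}=A$. For smooth $\psi$, \eqref{ode} and an integration by parts give
$$\int\theta\,\nabla\psi\cdot dv=\int_C\int_0^1e^{-tL}\frac{d}{dt}\psi(\omega(t))\,dt\,dQ_*=\int_Ce^{-L}\psi(\omega(1))\,dQ_*-\int\psi\,d\mu+\int\psi\,\theta\,d|v| .$$
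Hence $\nabla\cdot(\theta v)+\theta|v|=\mu-(e_1)_\#(e^{-L}Q_*)\leq\mu$.
\end{proof}

\begin{rem}
The set $A$ cannot be read off from the supports. Take $v(x)=x^\perp$ in the unit disc and $\mu=\nu$. By \eqref{ode}, subordinate plans move along circles. If $\mu$ is a sum of atoms, only countably many circles are used and $|v|(A)=0$, even if the atoms are dense. If instead $\mu$ is the uniform measure on one radius, we may let a fraction $r$ of the mass at radius $r$ make one turn, and $A$ is the whole disc.
\end{rem}

\begin{rem}
It is the requirement $i_Q=|v|$ which makes the representation $v=v_Q$ a real constraint. Suppose that $\Omega$ is convex, $Q\in\D$ and $w=v-v_Q\neq0$. Take $R$ from Lemma \ref{cycle} with $\rho=|w|/\|w\|$ and $B=\Omega$, a plan $S$ from $\mu$ to $\rho$ made of segments, and its time reversal $\check S$. Then $S*R*\check S*Q$ is admissible and has flow $v$, because $v_{\check S}=-v_S$.
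\end{rem}

\subsection{Where plans become maps}

Given an admissible plan $Q$, we write $Q=\int Q_x\,d\mu(x)=\int Q^y\,d\nu(y)$ for its disintegrations with respect to $e_0$ and $e_1$. We say that $Q$ is \emph{induced by a map} if $Q_x$ is a Dirac mass for $\mu$-a.e. $x$. This means $Q=Y_\#\mu$ for a Borel map $Y:\Omega\to C$ with $Y(x)(0)=x$, and then $T=e_1\circ Y$ transports $\mu$ to $\nu$. If moreover $Q^y=\delta_{Y'(y)}$ for $\nu$-a.e. $y$, we say that $Q$ is \emph{induced by an invertible map}. In this case $\omega=Y(\omega(0))=Y'(\omega(1))$ for $Q$-a.e. $\omega$, so $e_0\circ Y'$ is a two-sided inverse of $T$ almost everywhere.

A measure $\alpha\in\M_+(\Omega)$ is \emph{diffuse along} a plan $P$ if
\begin{equation}\label{diffuse}
\alpha=\int_C\omega_\#\lambda_\omega\,dP(\omega)
\end{equation}
for a Borel family of positive measures $\lambda_\omega$ on $[0,1]$ such that $\omega_\#\lambda_\omega$ has no atoms. Then $\lambda_\omega$ has no atoms either. Every $\alpha\ll i_P$ is diffuse along $P$. Indeed, if $\alpha=f\,i_P$ we take $\lambda_\omega=f(\omega(t))|\omega'(t)|\,dt$, which is finite for $P$-a.e. $\omega$, and we recall that $\omega'=0$ a.e. on each level set of $\omega$.

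Our first step replaces given proportions $p_j$ by a partition of $\Omega$ which looks almost the same from most curves.

\begin{lm}\label{color}
Let $\alpha$ be diffuse along $P$ as in \eqref{diffuse}, let $p_1,\dots,p_k:\Omega\to[0,1]$ be Borel functions with sum $1$, and let $\delta>0$. There is a Borel partition $E_1,\dots,E_k$ of $\Omega$ such that the set
$$Z=\Big\{\omega\in C\;:\;\max_j\,\max_{t\in[0,1]}\Big|\int_0^t(\one_{E_j}-p_j)(\omega(s))\,d\lambda_\omega(s)\Big|>\delta\Big\}$$
satisfies $\int_Z\lambda_\omega([0,1])\,dP\leq\delta$.
\end{lm}

\begin{proof}
Divide $\Omega$ into finitely many Borel cells $O$ of diameter at most $1/n$, and attach to them independent random variables $U_O$, uniform in $[0,1)$. Put a point $x\in O$ in $E_j$ when $\sum_{l<j}p_l(x)\leq U_O<\sum_{l\leq j}p_l(x)$. This event has probability $p_j(x)$.

Fix $\omega$, $j$ and $t$, and let $\kappa=\omega_\#(\lambda_\omega\res[0,t])$. The integral in the definition of $Z$ is $\sum_O\int_O(\one_{E_j}-p_j)\,d\kappa$. Its terms are independent, centered, and bounded by $\kappa(O)$. Its variance is thus at most $\kappa(\Omega)\max_O\kappa(O)$, which tends to $0$ as $n\to\infty$ because $\kappa$ has no atoms and $\Omega$ is compact.

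Now divide $[0,1]$ into finitely many intervals of $\lambda_\omega$-measure at most $\delta/2$. If $\omega\in Z$, one of the integrals exceeds $\delta/2$ in absolute value at an endpoint of one of these intervals. Hence, for each $\omega$, the probability that $\omega\in Z$ tends to $0$. Since $\int\lambda_\omega([0,1])\,dP=\alpha(\Omega)<\infty$, Fubini's theorem and dominated convergence show that the expectation of $\int_Z\lambda_\omega([0,1])\,dP$ tends to $0$. For large $n$, some realization of the partition has the required property.
\end{proof}

We measure how much an admissible plan splits the points of a Borel set $E$ by
$$\Delta_E(Q)=\inf_Y\int_{\{\omega(0)\in E\}}\dd\big(\omega,Y(\omega(0))\big)\,dQ(\omega),$$
where $Y:\Omega\to\Gamma$ ranges over the Borel maps with finitely many values. In the next lemma the routes of $Q$ are sorted into $k$ classes. A particle starting in $E_j$ travels a short way along a curve of $P$, and then takes over a route of class $j$ from another starting point. The point is that the flow and the intensity are controlled exactly.

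\begin{lm}\label{belt}
Let $Q$ and $P$ be admissible plans, and suppose that $\mu\res E$ is diffuse along $P$. For every $\ve\in(0,1)$ there is an admissible plan $Q'$ such that
\begin{gather*}
v_{Q'}=(1-\ve)v_Q+\ve v_P,\qquad i_{Q'}=(1-\ve)i_Q+\ve i_P,\\
W(Q,Q')\leq\ve\big(1+i_P(\Omega)\big),\qquad\Delta_E(Q')\leq\ve\big(4+i_P(\Omega)\big).
\end{gather*}
\end{lm}

\begin{proof}
\emph{Step 1: sorting the routes.} By separability there are a Borel partition $C_1,\dots,C_k$ of $C$ and curves $\omega_1,\dots,\omega_k$ with $\sum_j\int_{C_j}\dd(\omega,\omega_j)\,dQ\leq\ve$. Write $(1-\ve)Q=N_0+N_1+\dots+N_k$, where $N_0$ is the part starting outside $E$ and, for $j\geq1$, $N_j$ is the part starting in $E$ and lying in $C_j$. Set $\alpha=(1-\ve)\mu\res E$. For $j\geq1$ we have $(e_0)_\#N_j=p_j\alpha$, for some Borel functions $p_j\geq0$ with sum $1$. Represent $\alpha$ as in \eqref{diffuse}, and take $E_1,\dots,E_k$ and $Z$ from Lemma \ref{color} with $\delta=\ve/k$.

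\emph{Step 2: a transport along each curve.} Let $q^\omega_j=\one_{E_j}\circ\omega$ if $\omega\notin Z$, and $q^\omega_j=p_j\circ\omega$ if $\omega\in Z$. In both cases $\sum_jq_j^\omega=1$, and the functions
$$h^\omega_j(r)=\frac\ve k+\int_0^r(q^\omega_j-p_j\circ\omega)\,d\lambda_\omega$$
are nonnegative and have sum $\ve$. Consider on $[0,1]$ the positive measures
$$a^\omega_j=\frac\ve k\,\delta_0+q^\omega_j\lambda_\omega,\qquad b^\omega_j=(p_j\circ\omega)\lambda_\omega+h^\omega_j(1)\,\delta_1 .$$
They have the same mass, and $a^\omega_j([0,r])-b^\omega_j([0,r])=h^\omega_j(r)\geq0$ for $r<1$. Let $\pi^\omega_j$ be their monotone coupling. It is given by the two quantile functions, so it depends on $\omega$ in a Borel way. It is concentrated on $\{(s,t):s\leq t\}$, and consequently
\begin{equation}\label{cross}
\pi^\omega_j\big(\{(s,t):s\leq r<t\}\big)=h^\omega_j(r)\qquad\text{for }0\leq r<1 .
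\end{equation}

\emph{Step 3: cutting $\ve P$ into pieces.} Push the measure $d\pi^\omega_j(s,t)\,dP(\omega)$ forward by $(\omega,s,t)\mapsto\omega|_{[s,t]}$. Call $R_j$ the image of the part where $t<1$, and $S_j$ the image of the part where $t=1$. Set $S=\sum_jS_j$ and $R=S+\sum_jR_j$. By \eqref{cross} and Fubini's theorem,
$$\int\varphi\,di_R=\int_C\int_0^1\varphi(\omega(r))|\omega'(r)|\sum_jh^\omega_j(r)\,dr\,dP=\ve\int\varphi\,di_P .$$
So $i_R=\ve i_P$, and in the same way $v_R=\ve v_P$. The marginals of $\pi_j^\omega$ give
$$(e_0)_\#R=\ve\mu+\alpha,\qquad(e_1)_\#R_j=p_j\alpha,\qquad(e_1)_\#S=\ve\nu .$$

\emph{Step 4: the new plan.} Since $R_j$ ends where $N_j$ starts, we may define
$$Q'=N_0+\sum_{j=1}^kR_j*N_j+S .$$
It starts from $(1-\ve)\mu\res E^c+\ve\mu+\alpha=\mu$ and ends at $(1-\ve)\nu+\ve\nu=\nu$. Its flow and its intensity are those of $(1-\ve)Q+R$, as required.

To estimate $W$, couple $N_0$ with itself, each curve $\eta*\omega$ of $R_j*N_j$ with the curve $\omega$ of $N_j$, and $S$ with $\ve Q$ in any way. By \eqref{concat}, the cost is at most $\int L\,dR+\ve=\ve\,i_P(\Omega)+\ve$.

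To estimate $\Delta_E(Q')$, take $Y=\omega_j$ on $E_j$. The plan $N_0$ contributes nothing, and $S$ contributes at most its mass $\ve$. The curves of $R_j*N_j$ which do not start in $E_j$ have total mass, summed over $j$, at most
$$\sum_j\int_Ca^\omega_j\big(\{s:\omega(s)\notin E_j\}\big)\,dP\leq\ve+\int_Z\lambda_\omega([0,1])\,dP\leq2\ve .$$
The remaining curves of $R_j*N_j$ satisfy $\dd(\eta*\omega,Y(\eta(0)))\leq L(\eta)+\dd(\omega,\omega_j)$, and together they contribute at most $\ve\,i_P(\Omega)+\ve$.
\end{proof}

\begin{prop}\label{pure}
Let $\mathcal K$ be either $\D$ or a set $\T(w,\sigma)$, and let $E$ be a Borel set such that $\mu\res E$ is diffuse along some $P\in\mathcal K$. For all $Q$ in a dense $G_\delta$ subset of $\mathcal K$, $Q_x$ is a Dirac mass for $\mu$-a.e. $x\in E$. The same holds with $\nu$ and $Q^y$ in place of $\mu$ and $Q_x$.
\end{prop}

\begin{proof}
For a Borel set $B$ and a curve $\bar\omega$, the map $Q\mapsto\int\one_B(\omega(0))\,\dd(\omega,\bar\omega)\,dQ$ is continuous on admissible plans. Indeed, approximating $\one_B$ in $L^1(\mu)$ by continuous functions exhibits it as a uniform limit of continuous maps. Hence $\Delta_E$ is an infimum of continuous functions, and the sets $\{Q\in\mathcal K:\Delta_E(Q)<1/n\}$ are open.

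They are dense by Lemma \ref{belt}: an admissible plan belongs to $\mathcal K$ exactly when the pair formed by its flow and its intensity lies in a certain convex set, so $Q,P\in\mathcal K$ implies $Q'\in\mathcal K$. By Lemma \ref{polish} and Baire's theorem, $\{\Delta_E=0\}$ is a dense $G_\delta$ in $\mathcal K$. Its elements have the required property, since the triangle inequality gives
$$\int_E\iint\dd(\omega,\tilde\omega)\,dQ_x(\omega)\,dQ_x(\tilde\omega)\,d\mu(x)\leq2\Delta_E(Q).$$
For the last statement we reverse time. This is an isometry of $\Gamma$ which exchanges $\mu$ and $\nu$, changes the sign of flows, and preserves intensities and diffuseness.
\end{proof}

We have now everything needed for the main result. Denote by $\mu^a$ and $\nu^a$ the absolutely continuous parts of $\mu$ and $\nu$ with respect to $|v|$.

\begin{teo}\label{main}
Let $\mu,\nu\in\pical(\Omega)$ and $v\in\M^d(\Omega)$ satisfy $\nabla\cdot v=\mu-\nu$. There are a Borel set $A$, unique up to $|v|$-negligible sets, and a dense $G_\delta$ subset $\mathcal G$ of the nonempty Polish space $\D$, such that:
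\begin{enumerate}
\item $\mu(A)=\nu(A)=1$, $\nabla\cdot(v\res A^c)=0$, and $i_Q\leq|v|\res A$ for every $Q\in\D$;
\item every $Q\in\mathcal G$ satisfies $v_Q=v\res A$ and $i_Q=|v|\res A$;
\item for every $Q\in\mathcal G$, the measures $Q_x$ and $Q^y$ are Dirac masses for $\mu^a$-a.e. $x$ and $\nu^a$-a.e. $y$. In particular $Q$ is induced by a map if $\mu\ll|v|$, and by an invertible map if $\mu+\nu\ll|v|$.
\end{enumerate}
Moreover, an admissible plan with $v_Q=v$ and $i_Q=|v|$ exists if and only if \eqref{ineq} has a solution with $0<\theta\leq1$ $|v|$-a.e.
\end{teo}

\begin{proof}
Take $A$ from Proposition \ref{maximal}, and a plan $P\in\D$ with $i_P=|v|\res A$. Since $\mu$ and $\nu$ are concentrated on $A$, the measures $\mu^a$ and $\nu^a$ are absolutely continuous with respect to $i_P$, hence diffuse along $P$. They are restrictions of $\mu$ and $\nu$ to Borel sets, so Proposition \ref{pure} applies to both. Let $\mathcal G$ be the intersection of the two resulting dense $G_\delta$ sets with the one in Proposition \ref{maximal}(2).

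Uniqueness holds because, by (1) and (2), $|v|\res A$ is the greatest intensity of a plan of $\D$. For the same reason, a plan with $v_Q=v$ and $i_Q=|v|$ exists exactly when $|v|(A^c)=0$, and Proposition \ref{maximal}(3) gives the last statement.
\end{proof}

To obtain a map, an assumption on the divergence of $v$ is enough.

\begin{cor}\label{DM}
Suppose that $(\mu-\nu)^+\ll|v|$. There are a Borel set $A'$ with $\mu(A')=\nu(A')=1$ and an admissible plan $Q$ induced by a map such that $v_Q=v\res A'$ and $i_Q=|v|\res A'$. If $|\mu-\nu|\ll|v|$, the map can be taken invertible. If $|v|\ll\mu+\nu$, then $v_Q=v$ and $i_Q=|v|$.

The condition $|\mu-\nu|\ll|v|$ holds whenever $\partial\Omega$ is Lebesgue negligible, $\mu-\nu\in L^1(\Omega)$, and $v$ is locally $BV$ in the interior of $\Omega$.
\end{cor}

\begin{proof}
Let $\kappa$ be the singular part of $\mu\wedge\nu$ with respect to $|v|$, and let $N$ be a $|v|$-negligible Borel set carrying it. Then $\mu-\kappa\ll|v|$, and also $\nu-\kappa\ll|v|$ if $|\mu-\nu|\ll|v|$. If $\kappa=\mu$, take $Q=I_\mu$ and $A'=N$. Otherwise apply Theorem \ref{main} to $(v,\mu-\kappa,\nu-\kappa)$, which is possible after dividing by $1-\kappa(\Omega)$. Then add $I_\kappa$ to the plan and $N$ to the set. No point is split by this addition, since $\kappa$ is singular with respect to $\mu-\kappa$, and in the invertible case also with respect to $\nu-\kappa$. If $|v|\ll\mu+\nu$, the complement of $A'$ is $|v|$-negligible.

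In the $BV$ case, the density of $\mu-\nu$ is the trace of the approximate gradient of $v$, which vanishes a.e. on $\{v=0\}$ by \cite[Proposition 3.73 and Theorem 3.83]{AFP}.
\end{proof}

\begin{rem}
Proposition \ref{pure} also covers plans with cancellations. Taking $\mathcal K=\T(v_P,i_P)$, we see that every admissible plan $P$ along which $\mu$ is diffuse has the same flow and the same intensity as a plan induced by a map.
\end{rem}

\subsection{A flow which splits every particle}

The condition $\mu\ll|v|$ is not necessary for the existence of a map, as a single segment shows. Some condition is needed, because an atom of $\mu$ may feed two roads. One might expect $\mu\ll\mathcal L^d$ to suffice, as it does in Monge's problem. This is false even for fields which are almost Lipschitz.

\begin{prop}\label{example}
There are a cube $\Omega\subset\R^3$, bounded probability densities $\mu$ and $\nu$, and a field $v$ belonging to $C^{0,\gamma}$ for every $\gamma<1$, with $\nabla\cdot v=\mu-\nu$, such that for every $Q\in\D$ and $\mu$-a.e. $x$ the measure $Q_x$ is not a Dirac mass.
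\end{prop}

\begin{proof}
We drain a Cantor set of positive volume through two disjoint systems of pipes.

\emph{Step 1: a model.} Let $\Sigma$ be the cube $[-4,4]^3$ deprived of the eight open cubes of half-side $1$ centered at $(\pm2,\pm2,\pm2)$. Choose two disjoint polygonal trees in $\Sigma$, one joining the centers of the nine top faces and the other the centers of the nine bottom faces, which meet $\partial\Sigma$ only at these points, and vertically. Let $\Sigma^\pm$ be disjoint compact neighborhoods of the trees in $\Sigma$, with connected interiors. Fix a smooth probability density $\chi$ on $\R^2$ supported in a sufficiently small disc around $0$, of radius less than $1/4$.

There is a smooth divergence-free field $V$ on $\Sigma$, supported in $\Sigma^+\cup\Sigma^-$, which near $\partial\Sigma$ consists only of the vertical jets
$$\big(0,\,0,\,\pm c\,\chi(x_1-y_1,x_2-y_2)\big)$$
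at the eighteen centers $y$. Here the sign is $+$ for top faces and $-$ for bottom faces, $c=1/2$ for the large cube and $c=1/16$ for the small ones. To construct it, cut off the jets at a short distance from the faces. In each of $\Sigma^\pm$ the divergence so created has zero integral and compact support in the interior. As this interior is connected, the divergence can be removed by a smooth field compactly supported there.

\emph{Step 2: the field.} Set
$$\ell_n=2^{-n}\Big(1+\frac1{n+1}\Big),\qquad g_n=\frac{\ell_n}2-\ell_{n+1}=\frac{2^{-n-1}}{(n+1)(n+2)} .$$
Start from $K_0=[-\ell_0,\ell_0]^3$. Give each cube of generation $n$ eight children of half-side $\ell_{n+1}$, concentric with its octants. Let $K_n$ be the union of the closed cubes of generation $n$, and $K=\bigcap_nK_n$. The set $K$ has volume $8$. Let $\mu$ be the uniform probability on $K$, which gives mass $8^{-n}$ to each cube of generation $n$.

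Since $g_{n+1}\leq g_n\leq\ell_{n+1}$, there are smooth odd diffeomorphisms $\phi_n:[-4,4]\to[-\ell_n,\ell_n]$ such that $\phi_n'=g_n$ on $[0,1]\cup[3,4]$, $\phi_n'=g_{n+1}$ on $[7/4,9/4]$, $\phi_n'(4-t)=\phi_n'(t)$ on $[0,4]$, and
$$\phi_n'\geq g_{n+1},\qquad|\phi_n''|\leq M2^{-n}.$$
Here and below $M$ denotes a constant independent of $n$. If $D$ is a cube of generation $n$ with center $x_D$, the map $\Phi_D(x)=x_D+(\phi_n(x_1),\phi_n(x_2),\phi_n(x_3))$ sends $\Sigma$ onto $D$ deprived of the interiors of its children. On this shell we define $v$ by
$$v_i(\Phi_D(x))=8^{-n}\,V_i(x)\prod_{j\neq i}\phi_n'(x_j)^{-1},\qquad i=1,2,3 .$$
This field is divergence-free. On both sides of the boundary of a cube of generation $n\geq1$ it consists of the same two outward jets, with profile $\frac128^{-n}g_n^{-2}\chi(\cdot/g_n)$, so the pieces match smoothly. Outside $K_0$ we prolong the two last jets for a while and then let them decrease smoothly to zero. This creates a divergence $-\nu$, where $\nu$ is a smooth probability density. We set $v=0$ on $K$ and take for $\Omega$ a large cube.

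We have $|v|\leq M(n+1)^42^{-n}$ on $K_n$ and $|\nabla v|\leq M(n+1)^8$ outside $K_n$. It follows that $|v(x)-v(y)|\leq M(n+1)^82^{-n}$ whenever $|x-y|\leq2^{-n}$: if the segment $[x,y]$ meets $K_n$, compare each endpoint with the nearest point of $K_n$ on the segment. Thus $v\in C^{0,\gamma}$ for all $\gamma<1$. Moreover $\nabla\cdot(v\one_{K_n^c})=\mu_n-\nu$, where $\mu_n\geq0$ gives mass $8^{-n}$ to the boundary of each cube of generation $n$. Letting $n\to\infty$ we obtain $\nabla\cdot v=\mu-\nu$.

\emph{Step 3: the plans.} Let $Q\in\D$. Almost every curve goes from $K$ to the complement of $K_0$, stays in $\spt v$ and satisfies \eqref{ode}. It can therefore cross the boundary of a cube only outwards, through one of the two jets. Between its exit from a cube and its exit from the parent $D$ of that cube, it stays in one of the disjoint compact sets $\Phi_D(\Sigma^\pm)$. So either it leaves all the cubes containing its starting point through the top, or it leaves all of them through the bottom.

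Let $\mu^+$ and $\mu^-$ be the starting measures of these two families, so that $\mu^++\mu^-=\mu$. Given a cube $D$, the curves of the first family which start in $D$ all cross a slice of small height $\tau$ of its top jet. This slice has $|v|$-measure $\tau\mu(D)/2$. As $i_Q\leq|v|$, we get $\mu^+(D)\leq\mu(D)/2$, and likewise for $\mu^-$. Hence $\mu^+=\mu^-=\mu/2$, which means that $Q_x$ gives mass $1/2$ to each family for $\mu$-a.e. $x$.
\end{proof}

\section{Consequences for optimal flows}

We return to the problem
\begin{equation}\label{minF}
\min\big\{F(|v|)\;:\;v\in\M^d(\Omega),\ \nabla\cdot v=\mu-\nu\big\},
\end{equation}
with $F:\M_+(\Omega)\to\R\cup\{+\infty\}$. In \cite[Theorem 2.1]{San} the functional is assumed to be increasing. Since our flows $v_Q$ are restrictions of $v$, we only need $F$ to decrease when a region is emptied, and we also obtain a map.

\begin{teo}\label{minimizers}
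Suppose that $F(\alpha\res B)\leq F(\alpha)$ for every $\alpha\in\M_+(\Omega)$ and every Borel set $B$, and let $v$ be a minimizer of \eqref{minF} with finite cost.
\begin{enumerate}
\item There is an admissible plan $Q$ with $i_Q=|v_Q|$ such that $v_Q$ is a restriction of $v$ and a minimizer. It can be chosen induced by a map if $(\mu-\nu)^+\ll|v|$, and by an invertible map if $|\mu-\nu|\ll|v|$.
\item If $F(\alpha\res B)<F(\alpha)$ whenever $F(\alpha)<\infty$ and $\alpha(B^c)>0$, then $v_Q=v$.
\end{enumerate}
\end{teo}

\begin{proof}
Theorem \ref{main}, or Corollary \ref{DM} under the additional assumptions, gives an admissible plan with $v_Q=v\res B$ and $i_Q=|v|\res B$ for some Borel set $B$. The field $v_Q$ is a competitor and $F(|v|\res B)\leq F(|v|)$, so equality holds. In case (2) this forces $|v|(B^c)=0$.
\end{proof}

We conclude with a class of problems in which the condition $|\mu-\nu|\ll|v|$ follows from optimality, although no differentiability of $v$ can be expected. Let $\partial\Omega$ be Lebesgue negligible, let $1<p<\infty$, and let $H:\Omega\times[0,\infty)\to[0,\infty)$ be a Borel function with
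\begin{equation}\label{growth}
\Lambda^{-1}t^p\leq H(x,t)\leq\Lambda t^p
\end{equation}
for some $\Lambda\geq1$. We consider the congestion cost $F(\alpha)=\int_\Omega H(x,\alpha(x))\,dx$ for $\alpha\in L^p(\Omega)$, with $F=+\infty$ on all other measures. We assume
\begin{equation}\label{data}
f:=\mu-\nu\in L^s(\Omega)\quad\text{for some $s\geq1$ with }\ \frac1s<\frac1p+\frac1d .
\end{equation}
The exponent $s=d$ is allowed for every $p$, and $s=1$ is allowed when $p<d/(d-1)$.

For the $p$-Laplace equation, a statement like the following one is due to Lou \cite{Lou}. We derive it from a reverse H\"older inequality, obtained by the usual hole-filling argument for quasi-minima \cite[Chapter 6]{Giusti}.

\begin{lm}\label{locality}
Under \eqref{growth} and \eqref{data}, if $v\in L^p$ is a minimizer of \eqref{minF}, then $f=0$ a.e. on $\{v=0\}$.
\end{lm}

\begin{proof}
Decreasing $s$ if necessary, we may assume $s<p$. The letter $c$ denotes constants depending only on $d,p,s,\Lambda$. All balls are centered at an interior point $x_0$ of $\Omega$, and we write $M_q(g,r)=\big(|B_r|^{-1}\int_{B_r}|g|^q\big)^{1/q}$.

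We first recall how to solve a divergence equation in $B_r$. For $y\in B_r$, let $z_y$ be the flow of the plan which sends $\delta_y$ to the uniform probability on $B_r$ along segments. Polar coordinates give $|z_y(x)|\leq c|x-y|^{1-d}$. If $h\in L^s(B_r)$ has zero integral, the field $z=\int h(y)z_y\,dy$ vanishes outside $B_r$ and satisfies $\nabla\cdot z=h$. By Young's convolution inequality and \eqref{data},
\begin{equation}\label{bog}
\|z\|_{L^p}\leq c\,r^{1+d/p}M_s(h,r).
\end{equation}

Let $B_{2r}\subset\Omega$ and $r\leq r_1<r_2\leq2r$. Take $\zeta\in C_c^\infty(B_{r_2};[0,1])$ with $\zeta=1$ on $B_{r_1}$ and $|\nabla\zeta|\leq2/(r_2-r_1)$. Solve $\nabla\cdot z=\nabla\cdot(\zeta v)=\zeta f+\nabla\zeta\cdot v$ in $B_{r_2}$ as above. The field $(1-\zeta)v+z$ is a competitor and equals $v$ outside $B_{r_2}$. Setting $J(t)=\int_{B_t}|v|^p$, we deduce from minimality and \eqref{growth} that
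$$J(r_1)\leq c\big(J(r_2)-J(r_1)\big)+c\|z\|_{L^p}^p .$$
By \eqref{bog}, there is then $\vartheta<1$, depending only on $d,p,s,\Lambda$, such that
$$J(r_1)\leq\vartheta J(r_2)+\frac{a}{(r_2-r_1)^p}+b,$$
where $a=c\,r^{p+d}M_s(v,2r)^p$ and $b=c\,r^{p+d}M_s(f,2r)^p$. Iterating along the radii $(2-\tau^n)r$, with $\tau\in(0,1)$ and $\tau^p>\vartheta$, we obtain $J(r)\leq c(ar^{-p}+b)$. In other words,
\begin{equation}\label{reverse}
M_p(v,r)\leq c\,M_s(v,2r)+c\,r\,M_s(f,2r).
\end{equation}

Now let $x_0$ be a density point of $\{v=0\}$ and a Lebesgue point of $f$ and of $|f|^s$. Set
$$u(r)=\frac{M_s(v,r)}r,\qquad\delta(r)=\Big(\frac{|B_r\cap\{v\neq0\}|}{|B_r|}\Big)^{\frac1s-\frac1p}.$$
H\"older's inequality gives $M_s(v,r)\leq\delta(r)M_p(v,r)$, so by \eqref{reverse}
$$u(r)\leq c\,\delta(r)\big(u(2r)+M_s(f,2r)\big).$$
As $r\to0$, $\delta(r)$ tends to $0$ and $M_s(f,2r)$ stays bounded. Hence $u(2^{-n})\to0$. Finally, if $\eta_r$ is a standard mollifier supported in $B_r$, then $|\int f\eta_r|=|\int v\cdot\nabla\eta_r|\leq c\,u(r)$. Taking $r=2^{-n}\to0$ we find $f(x_0)=0$.
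\end{proof}

\begin{teo}\label{congestion}
Under \eqref{growth} and \eqref{data}, every minimizer $v\in L^p$ of \eqref{minF} satisfies $v=v_Q$ and $|v|=i_Q$ for an admissible plan $Q$ induced by an invertible map. If $H$ is nondecreasing in $t$, this plan also minimizes $F(i_P)$ among all admissible plans $P$.
\end{teo}

\begin{proof}
Lemma \ref{locality} gives $|\mu-\nu|\ll|v|$. By \eqref{growth}, $H(x,0)=0$ and $H(x,t)>0$ for $t>0$, so both parts of Theorem \ref{minimizers} apply. If $H$ is nondecreasing in $t$, every admissible $P$ satisfies $F(i_P)\geq F(|v_P|)\geq F(|v|)=F(i_Q)$.
\end{proof}

The minimization of $F(i_P)$ is the Lagrangian model of congestion of \cite{CarJimSan}, in the case where only the two marginals are prescribed. Theorem \ref{congestion} says that its optimum can be reached with one route per origin and one per destination. It asks for no continuity of $H$ in $x$, no derivative of the data and no lower bound on them. Costs such as $t+t^p/p$ do not satisfy \eqref{growth}. For these, Theorem \ref{minimizers} and Corollary \ref{DM} give the same conclusion whenever $\mu-\nu\in L^1$ and the optimal flow is locally $BV$, for instance when the Sobolev estimates of \cite{BraCarSan} apply. We do not know whether this regularity can be dispensed with.

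\end{document}
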